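# Asymptotically sharp memory bounds for single-pass approximate QR factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the leading term of the memory needed to orthogonalize a tall $m\times n$ matrix $X$ approximately in one pass. The singular values of $X$ lie in $[1/\kappa,1]$. The task is to return a triangular $R$ such that each column of $Q=XR^{-1}$ makes at least a fixed angle $\theta\in(0,\pi/2)$ with the span of the preceding columns. Memory is the number of bits kept between stream items, random bits are free, and $n$, $\kappa$ and $m/n$ tend to infinity at arbitrary rates.

If $X$ arrives as a sum of at least two and at most $\kappa^{o(1)}$ bounded updates, the optimal memory is $(1+o(1))\,n^2\log_2\kappa/(1-\sin^2\theta)$. Randomized Cholesky QR with a Gaussian sketch attains this value, so no algorithm, linear or not, improves on its leading constant. If $X$ arrives column by column, the optimum falls to $(1+o(1))\,n^2\log_2\kappa/(1-\sin^4\theta)$. It is attained by a variant whose sketch loses rows as it gains columns. The same constants hold for single-pass least squares. The lower bounds follow from a lemma showing that an arbitrary memory state acts, on random real combinations of columns, like a linear sketch of the same size in bits.

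**Keywords:** QR factorization, randomized Cholesky QR, sketching, single-pass algorithms, space lower bounds, least squares, Fisher information.

## 1 Introduction

We study the storage needed for a thin factorization $X=QR$ of a matrix $X\in\mathbb R^{m\times n}$, $n\ll m$, that can be read only once. Since $Q$ is too large to keep, the output is an invertible upper triangular $R$. The columns of $Q=XR^{-1}$ should be close to orthogonal.

Let $\theta_j$ be the angle between the $j$-th column of $Q$ and the span of the preceding ones, with $\theta_1=\pi/2$. We measure the loss of orthogonality by
$$\rho(Q)=\max_j\ \sin^{-2}\theta_j .$$
This quantity equals $1$ exactly when the columns are orthogonal. It also measures least-squares accuracy. With $\widehat w=R_{(1:j-1,1:j-1)}^{-1}R_{(1:j-1,j)}$, the $j$-th column of $Q$ is a multiple of $X_{(j)}-X_{(1:j-1)}\widehat w$, and so
$$\sin^{-2}\theta_j=\frac{\|X_{(j)}-X_{(1:j-1)}\widehat w\|^2}{\min_w\|X_{(j)}-X_{(1:j-1)}w\|^2}.\tag{1}$$

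### 1.1 Randomized Cholesky QR

Randomized Cholesky QR (RCholeskyQR) takes $R$ from a QR factorization of $\Theta X$, where $\Theta$ is a random matrix with $k$ rows. Balabanov [1] proved its stability for numerically full-rank inputs and recommended $k=2n$. Sections 3.1 and 3.3 of [1] point out an advantage over classical Cholesky QR: when $X$ is supplied by columns, one pass is enough to form the sketch. The reduced column-oriented algorithm given there never returns to an earlier column.

The sketch consists of $kn$ numbers, kept accurately enough to resolve the smallest singular value of $X$. We ask how much of this storage any method can save.

### 1.2 Optimal memory

Suppose that the singular values of $X$ lie in $[1/\kappa,1]$, and call $\log_2\kappa$ bits a word. Fix a target $\rho(Q)\le\rho$ and let $n,\kappa,m/n\to\infty$. In the model of Section 2, which counts the bits kept between stream items, we obtain the following leading terms.

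| Arrival of $X$ | Optimal memory in words | Attained by |
|---|---|---|
| additive updates | $\dfrac{\rho}{\rho-1}\,n^2$ | Gaussian RCholeskyQR |
| columns | $\dfrac{\rho^2}{\rho^2-1}\,n^2$ | Algorithm 1 below |

Thus RCholeskyQR is optimal for additive updates. For columns, its loss $\rho$ can be replaced by $\sqrt\rho$ at equal memory, and by nothing smaller. For example, $k=2n$ gives angles of $45^\circ$ with $2n^2$ words, while the optimum for a column stream is $\frac43n^2$ words. The lower bounds apply to all randomized algorithms with any fixed positive success probability.

**Related work.** Clarkson and Woodruff [5] showed that $(1+\varepsilon)$-approximate least squares under additive updates takes $\Theta(n^2\varepsilon^{-1}\log(mn))$ bits for integer data of logarithmic length. Their upper and lower bounds differ by an unspecified constant factor.

Exact constants are known for linear sketches. Bartan and Pilanci [2] computed the expected residual of Gaussian sketch-and-solve. Sridhar, Pilanci and Özgür [16] gave lower bounds for arbitrary estimators based on a Gaussian sketch. Epperly and Webber [8] recently found the minimax error of sketch-and-solve over all oblivious embeddings. For tall matrices and $k=\gamma n$, their squared residual ratio tends to $\gamma/(\gamma-1)$. We extend this limit from sketches to all algorithms with $\gamma n^2$ words, and show that column streams have a strictly better one. The general reduction of streaming algorithms to linear sketches in [12] uses very long streams and does not preserve leading constants. Our additive lower bound uses two updates.

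Several ingredients of the proof have earlier sources. Revealing a few random observations until a further one changes little is the pinning method of [13, 15]. Relations between estimation at small noise and dimension appear in [19], and choosing a regular scale by pigeonhole is familiar from entropy arguments such as [10]. The rotation in Lemma 4.1 is suggested by the Kac–Bernstein characterization of Gaussians. Lemma 4.3 uses a barrier potential in the manner of [3, 17]. The last step of Theorem 5.2 is a localized van Trees argument [9].

Section 2 defines the model and states the main theorem. Section 3 presents the algorithm and proves the upper bounds. Section 4 compares arbitrary memory states with linear sketches, Section 5 derives the lower bounds, and Section 6 concludes.

### 1.3 Preliminaries

As in [1], $A_{(j)}$ is a column of $A$, $A_{(i:j)}$ is a range of columns, and two indices select rows and columns. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random vector, $\|x\|_{L^2}^2=\mathbb E\|x\|^2$. The orthogonal projector onto a subspace $V$ is $\Pi_V$.

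A Gaussian vector or matrix has independent $N(0,1)$ entries unless a covariance is specified. "With high probability" (w.h.p.) means with probability tending to $1$. All maps are Borel maps between standard Borel spaces. We use the following standard facts, in which $c$ and $C$ are absolute constants.

**(F1)** The singular values of a $k\times n$ Gaussian matrix, $k\ge n$, are within $\sqrt n+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [7].

**(F2)** For Gaussian $g$ and $A\succeq0$, the form $g^TAg$ has mean $\operatorname{tr}A$ and variance $2\|A\|_F^2$. It deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|A\|_F^2,\,t/\|A\|\})$ [18].

**(F3)** A $k\times n$ matrix with independent centered entries bounded by $h$ has norm at most $Ch\sqrt{k+n}$, except with probability $2e^{-k-n}$ [18].

**(F4)** If $U$ has a finite second moment and $z$ is an independent Gaussian vector, the differential entropy $\mathsf h$ satisfies de Bruijn's identity [6]:
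$$\frac{d}{dt}\mathsf h(U+\sqrt t\,z)=\frac1{2t}\big\|\mathbb E[z\mid U+\sqrt t\,z]\big\|_{L^2}^2 .$$

**(F5)** Let $z,z'$ be jointly Gaussian standard vectors with cross-covariance $\alpha I$, and let $f=\sum_if_i$ be the Hermite expansion by degree of a square-integrable map. Then $\mathbb E\langle f(z),f(z')\rangle=\sum_i\alpha^i\|f_i\|_{L^2}^2$ [14].

## 2 Single-pass model

Let $\mathcal X_\kappa$ be the set of $m\times n$ matrices with all singular values in $[1/\kappa,1]$. Limits are taken along any sequence with
$$n\to\infty,\qquad\kappa\to\infty,\qquad m/n\to\infty .\tag{2}$$

**Definition 2.1.** The *column stream* of $X$ is the sequence $X_{(1)},\dots,X_{(n)}$. An *additive stream* for $X$ is a sequence of $q$ matrices of norm at most $1$ with sum $X$. The length $q\ge2$ is prescribed and satisfies $\log q=o(\log\kappa)$.

**Definition 2.2.** A *$b$-bit algorithm* has a state in $\{0,1\}^b$ and a random seed $\omega$ independent of the input. Each new state is an arbitrary function of the old state, the current item, its position and $\omega$. The output $R$ is a function of the final state and $\omega$.

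The seed, and the workspace used while one item is processed, are not charged.

**Theorem 2.3.** *Fix $\rho>1$ and $\delta\in(0,1)$. Let $b^*$ be the least $b$ for which some $b$-bit algorithm achieves $\rho(XR^{-1})\le\rho$ with probability at least $1-\delta$ on every stream with $X\in\mathcal X_\kappa$. Under (2),*
$$\frac{b^*}{n^2\log_2\kappa}\longrightarrow\begin{cases}\dfrac{\rho}{\rho-1}&\text{for additive streams,}\\[3mm]\dfrac{\rho^2}{\rho^2-1}&\text{for column streams.}\end{cases}$$
*The same limits hold if the algorithm need only return a vector $\widehat w$ for which the ratio (1), with $j=n$, is at most $\rho$.*

The theorem is proved in Sections 3–5. It has the following consequence for the condition number of $Q$.

**Corollary 2.4.** *Fix $K>1$. In the same setting, achieving $\operatorname{cond}(Q)\le K$ requires at least the memory given by Theorem 2.3 for $\rho=(K+K^{-1})^2/4$.*

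*Proof.* By Wielandt's inequality [11], the images under $Q$ of two orthogonal vectors make an angle whose cosine is at most $(K^2-1)/(K^2+1)$ in absolute value. Hence $\rho(Q)\le(K+K^{-1})^2/4$. ∎

By (F1), Gaussian RCholeskyQR reaches condition number $K+o(1)$ with $k=n(K+1)^2/(K-1)^2$. This sketch exceeds the additive lower bound by the factor $(K+1)^4/(K^2+1)^2\le4$, and the column lower bound by a factor of at most $8$. Both factors tend to $1$ as $K$ grows. In particular, no bounded condition number can be guaranteed with $\gamma n^2$ words for a fixed $\gamma\le1$, although $R$ has only about $n^2/2$ entries.

## 3 Randomized Cholesky QR with a shrinking sketch

After $j$ columns, a budget of $\gamma n^2$ words has room for $\gamma n^2/j$ rows. We therefore start with many rows and remove some after each block of columns. Deleting fixed rows would lose what was gained. Instead, we discard directions orthogonal to the current sketch.

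An exact description of these directions would be too expensive. However, an approximate description only defines a slightly different sketching matrix, which is then applied consistently to all columns. A number of bits per entry that does not depend on $\kappa$ is therefore enough.

### 3.1 The algorithm

Let $\operatorname{rd}_h$ round each entry independently to one of the two neighboring points of $h\mathbb Z$, with probabilities that make the error centered. For fixed $\gamma>1$, an integer $p\ge1$ and $\zeta\in(0,1)$, put
$$j_l=\lfloor ln/p\rfloor,\qquad k_l=\lfloor\gamma n^2/j_l\rfloor,\qquad h=\zeta/\kappa .$$

> **Algorithm 1** Shrinking RCholeskyQR
>
> **Input:** the column stream of $X$, and a $k_1\times m$ Gaussian matrix $\Theta_1$ given by the seed
>
> **Output:** the $n\times n$ upper triangular factor $R$
>
> Start with an empty matrix $P$. For $l=1,\dots,p$ perform steps 1–3, omitting steps 1 and 2 when $l=1$.
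>
> 1. Find $O\in\mathbb R^{k_l\times k_{l-1}}$ with orthonormal rows and $\operatorname{range}(P)\subseteq\operatorname{range}(O^T)$. Store $\widehat O_l=\operatorname{rd}_{\zeta/\sqrt n}(O)$.
> 2. Let $\Omega_l$ be a polar factor of $\widehat O_l$ with orthonormal rows, and define $\Theta_l=\Omega_l\Theta_{l-1}$ implicitly. Set $P\leftarrow\operatorname{rd}_h(\Omega_lP)$.
> 3. For $j=j_{l-1}+1,\dots,j_l$, append $\operatorname{rd}_h(\Theta_lX_{(j)})$ to $P$.
>
> Return the R factor of $P$.

The state consists of $P$ and the matrices $\widehat O_l$. The algorithm gives up if they do not fit in its memory. For $p=1$ it is RCholeskyQR with a rounded sketch.

### 3.2 Accuracy and memory

**Theorem 3.1.** *There is a constant $C=C(\gamma,p)$ such that, for every sufficiently small fixed $\zeta$, Algorithm 1 can be run with $\gamma n^2\log_2\kappa+O(n^2)$ bits and satisfies*
$$\rho(Q)\le\exp\Big(\sum_{l=1}^p\ \sum_{j=j_{l-1}+1}^{j_l}\frac1{k_l-j}\Big)+C\zeta\tag{3}$$
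*w.h.p., uniformly over $X\in\mathcal X_\kappa$.*

*Proof.* The constant $C$ may change from line to line. Let $X=UR_0$ be an exact QR factorization. Let $P_l$ be the stored sketch after block $l$, and put $Z_l=P_l\,(R_{0\,(1:j_l,1:j_l)})^{-1}$. By (F1) and (F3), w.h.p.
$$\|\Theta_lU\|\le C\sqrt n,\qquad\|\Omega_l-O\|\le2\|\widehat O_l-O\|\le C\zeta .$$
The error in $P_l$ is a sum of at most $2p$ rounding errors, each multiplied by contractions. Since $\|R_0^{-1}\|\le\kappa$, we also have w.h.p.
$$\|Z_l-\Theta_lU_{(1:j_l)}\|\le C\zeta\sqrt n .\tag{4}$$

By comparison of volumes, a ball of radius $r\sqrt N$, $r\ge1$, contains at most $(Cr)^N$ points of $\mathbb Z^N$. Padded with zeros to size $k_l\times j_l$, the matrix $P$ has between $\gamma n^2-n$ and $\gamma n^2$ entries, and its Frobenius norm is at most $Cn$. It therefore takes $\gamma n^2\log_2(C\kappa/\zeta)$ bits. The same count gives $O(n^2)$ bits for each $\widehat O_l$.

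Next we construct matrices $H_l\in\mathbb R^{k_l\times j_l}$ that undergo lossless compressions. Set $H_1=\Theta_1U_{(1:j_1)}$. Given $H=H_{l-1}$, take a polar decomposition $OH=E\,(H^TO^TOH)^{1/2}$, where $E$ has orthonormal columns. Set
$$H'=E\,(H^TH)^{1/2},\qquad H_l=\big[H',\ \Theta_lU_{(j_{l-1}+1:j_l)}\big].$$
For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [4]. Since $O^TOZ_{l-1}=Z_{l-1}$, it follows that
$$\|H'-OH\|\le\|(I-O^TO)H\|\le\|H-Z_{l-1}\| .$$
Together with (4), this gives $\|H_l-Z_l\|\le C\zeta\sqrt n$ by induction.

The matrices $H'$ and $\Omega_2,\dots,\Omega_l$ depend only on $\Theta_1U_{(1:j_{l-1})}$ and on rounding. So the new columns of $H_l$ are Gaussian and independent of the past. Moreover, $H'$ has the same Gram matrix as $H$. The R factor $T$ of $H_p$ therefore has independent entries, with $T_{ij}\sim N(0,1)$ for $i<j$ and $T_{jj}^2\sim\chi^2_{k_l-j+1}$ for $j$ in block $l$.

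Each of the $p$ diagonal blocks of $T$ is distributed as the R factor of a Gaussian matrix with $k_l-j_l\ge(\gamma-1)n-1$ more rows than columns. By (F1) and block back substitution, the singular values of $T$ lie in $[\sqrt n/C,\,C\sqrt n]$ w.h.p.

Write $T_j=T_{(1:j,1:j)}$, and set
$$\Phi_j=1+\|T_j^{-1}\|_F^2,\qquad\rho_j=1+\|T_{j-1}^{-1}T_{(1:j-1,j)}\|^2 ,$$
with $\Phi_0=\rho_1=1$. Then $\Phi_j=\Phi_{j-1}+\rho_j/T_{jj}^2$. Apply (F2) conditionally on $T_{j-1}$ and take a union bound. W.h.p., uniformly in $j$, we get $\rho_j=\Phi_{j-1}+o(1)$ and $T_{jj}^2=(1+o(1))(k_l-j)$. Hence $\max_j\rho_j$ is at most the exponential in (3) plus $o(1)$.

Finally, $Q=U\widetilde T^{-1}$, where $\widetilde T$ is the R factor of $Z=Z_p$. Thus $\sin^{-2}\theta_j=1+\|Z_{(1:j-1)}^\dagger Z_{(j)}\|^2$. The same expression with $H_p$ in place of $Z$ equals $\rho_j$. The two differ by at most $C\zeta$, because $\|Z-H_p\|\le C\zeta\sqrt n$ and all singular values of $H_p$ are of order $\sqrt n$. ∎

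*Proof of the upper bounds in Theorem 2.3.* With $x_l=l/p$, the exponent in (3) is at most $\frac1p\sum_lx_l/(\gamma-x_l^2)+o(1)$. As $p$ grows, this sum tends to
$$\int_0^1\frac{x\,dx}{\gamma-x^2}=\frac12\ln\frac\gamma{\gamma-1}.\tag{5}$$
So every $\gamma>\rho^2/(\rho^2-1)$ suffices for column streams.

For an additive stream, take $p=1$ and $h=\zeta/(q\kappa)$, and add up the rounded sketches of the updates. Then (4) still holds, at a cost of $2\log_2q=o(\log\kappa)$ further bits per entry. The exponent in (3) tends to $\ln(\gamma/(\gamma-1))$, so every $\gamma>\rho/(\rho-1)$ suffices. ∎

## 4 Memory states as linear sketches

Suppose that the memory holds $\Pi N$, where $N$ is an unknown matrix and $\Pi$ is a projector. Given a very large vector $w$ and the observation $Nw+z$, one recovers the component $\Pi z$ of the noise and essentially nothing else about $z$. This section shows that every memory state behaves in this way, once a little side information has been added.

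Let $N$ be an $m\times j$ Gaussian matrix and $\mathcal F$ a $\sigma$-field independent of $N$. Let $M\in\{0,1\}^b$ be determined by $N$ and $\mathcal F$. Let $z\in\mathbb R^m$ and $v_1,v_2,\ldots\in\mathbb R^j$ be Gaussian, and let $w\sim N(0,tI_j)$. These vectors are independent of each other and of $(N,\mathcal F)$. Let $\mathcal G^r$ be generated by $\mathcal F$, $M$ and the pairs $(v_i,Nv_i)$ for $i\le r$. Define
$$s^{r,t}=\mathbb E[z\mid Nw+z,\,w,\,\mathcal G^r],\qquad J^{r,t}=\mathbb E[s^{r,t}(s^{r,t})^T\mid\mathcal G^r],\qquad g(r,t)=\mathbb E\operatorname{tr}J^{r,t}.$$
Then $0\preceq J^{r,t}\preceq I$ and $J^{r,t}=\mathbb E[s^{r,t}z^T\mid\mathcal G^r]$.

For $0<t'\le t$, we may write $w=\widetilde w+\sqrt{t-t'}\,v_{r+1}$ with $\widetilde w\sim N(0,t'I)$. The data $(N\widetilde w+z,\widetilde w,\mathcal G^{r+1})$ then determine $(Nw+z,w,\mathcal G^r)$. Jensen's inequality gives
$$\operatorname{tr}J^{r,t}\le\mathbb E[\operatorname{tr}J^{r+1,t'}\mid\mathcal G^r],\qquad g(r,t)\le g(r+1,t').\tag{6}$$

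### 4.1 Linearization

Near-equality in (6) forces the estimate of the noise to be a projection of the noise.

**Lemma 4.1.** *Put $\Delta=g(r+1,t)-\min\{g(r,t),g(r,2t)\}$ and $J=J^{r+1,t}$. Let $\Pi$ be the spectral projector of $J$ for the interval $[\frac12,1]$. Then*
$$\mathbb E\|s^{r+1,t}-\Pi z\|^2=\mathbb E\|J-\Pi\|_*\le100\sqrt{m\Delta}.$$

*Proof.* Put $w'=\sqrt t\,v_{r+1}$, $e=\sqrt\Delta$ and $g^+=g(r+1,t)$. Write $s(w,z)$ for $s^{r,t}$ and $s^+(w,z;w')$ for $s^{r+1,t}$. We use the same notation for these functions evaluated at other arguments with the same joint law. Let
$$s^-=\mathbb E[z\mid N(w+w')+z,\ w+w',\ \mathcal G^r].$$

Both $s(w,z)$ and $s^-$ are conditional expectations of $s^+(w,z;w')$. Their squared $L^2$ norms are $g(r,t)$ and $g(r,2t)$. By Pythagoras, each is within $e$ of $s^+(w,z;w')$ in $L^2$. Since $s^-$ is symmetric in $w$ and $w'$, consecutive members of the list
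$$s^+(w,z;w'),\quad s^-,\quad s^+(w',z;w),\quad s(w',z)$$
are within $e$ of each other. The last member is determined by $z$ and $\mathcal G^{r+1}$. Hence $f(z)=\mathbb E[s^+(w,z;w')\mid z,\mathcal G^{r+1}]$ satisfies
$$\|s^+(w,z;w')-f(z)\|_{L^2}\le3e,\qquad\|s(w,z)-f(z)\|_{L^2}\le4e.\tag{7}$$

We now show that $f$ is nearly linear. Write $(w,z)=(w_1+w_2,\,z_1+z_2)/\sqrt2$, where $(w_1,z_1)$ and $(w_2,z_2)$ are independent copies of $(w,z)$, independent of $(N,\mathcal G^{r+1})$. The vector $s(w,z)$ is determined by
$$Nw_1+z_1,\quad w_1,\quad w_2,\quad Nw_2,\quad z_2,\quad\mathcal G^r .$$
The conditional expectation of $z_1$ given these data is $s^+(w_1,z_1;w_2)$. This vector is within $e$ of $s(w_1,z_1)$, and so within $5e$ of $f(z_1)$. All the estimates involved have $L^2$ norm at most $\sqrt m$. Since $z_1-z_2$ is independent of $s(w,z)$, we obtain from (7)
$$\frac{g(r,t)}{\sqrt2}=\mathbb E\langle z_1,s(w,z)\rangle=\mathbb E\langle s^+(w_1,z_1;w_2),s(w,z)\rangle\le\mathbb E\langle f(z_1),f(z)\rangle+9e\sqrt m .$$

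Given $\mathcal G^{r+1}$, the map $f$ has mean zero, and its Hermite component of degree one is $Jz$. Also $\|f(z)\|_{L^2}^2\le g^+$. With $\ell=\mathbb E\operatorname{tr}J^2$, (F5) gives
$$\mathbb E\langle f(z_1),f(z)\rangle\le\frac\ell{\sqrt2}+\frac{g^+-\ell}2 .$$
Using $g(r,t)\ge g^+-\Delta$ and $\Delta\le m$, we conclude that
$$\mathbb E\operatorname{tr}(J-J^2)=g^+-\ell\le\frac{9+2^{-1/2}}{2^{-1/2}-2^{-1}}\sqrt{m\Delta}\le50\sqrt{m\Delta}.$$

Finally, $\mathbb E\|s^{r+1,t}-\Pi z\|^2=\mathbb E\operatorname{tr}(J-2\Pi J+\Pi)$. An eigenvalue $x$ of $J$ contributes $\min\{x,1-x\}$ both to this trace and to $\|J-\Pi\|_*$, and $\min\{x,1-x\}\le2x(1-x)$. ∎

### 4.2 The number of rows

The next lemma shows that each dimension of the range of $\Pi$ costs about $j\log_2\sqrt{tj}$ bits. This is the price of one row of a linear sketch.

**Lemma 4.2.** *Let $j\ge2r+6$ and $tj>1$. There is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that*
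$$\operatorname{tr}J^{r,t}\le\frac1{\ln(tj)}\Big(\frac{2(b\ln2+Y)}{j-r-1}+3m\Big).$$

*Proof.* Let $\mathcal F'$ be generated by $\mathcal F$ and the pairs $(v_i,Nv_i)$ for $i\le r+1$. Let $e^{-\iota}$ be the conditional probability, given $\mathcal F'$, of the value taken by $M$. There are at most $2^b$ values, so $\mathbb P(\iota>b\ln2+u)\le e^{-u}$. Thus $Y=\mathbb E[(\iota-b\ln2)_+\mid\mathcal G^r]$ has mean at most $1$.

Let $V\subset\mathbb R^j$ be the orthogonal complement of $v_1,\dots,v_{r+1}$. Given $\mathcal F'$, the restriction of $N$ to $V$ is Gaussian. Given $\mathcal G^{r+1}$, its density with respect to that Gaussian law is at most $e^\iota$, so its relative entropy is at most $\iota$.

Work conditionally on $\mathcal G^{r+1}$. For a unit vector $x\in V$, let $\mathsf K(x)$ be the relative entropy of $U=Nx$ with respect to $N(0,I_m)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Averaging over orthonormal bases of $V$ shows that the mean of $\mathsf K$ over the unit sphere is at most $\iota/(j-r-1)$.

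Put $\phi_x(u)=\|\mathbb E[z\mid\sqrt u\,U+z]\|_{L^2}^2$, which is at most $m$. We have
$$\mathsf h(U)=\tfrac m2\ln2\pi+\tfrac12\mathbb E\|U\|^2-\mathsf K(x),\qquad\mathsf h(U+z)\le\tfrac m2\ln2\pi+\tfrac12\big(\mathbb E\|U\|^2+m\big).$$
Adding independent noise does not decrease entropy, so (F4) yields
$$\int_1^\infty\phi_x(u)\frac{du}u\le2\big(\mathsf h(U+z)-\mathsf h(U)\big)\le2\mathsf K(x)+m .$$

The component in $V$ of a vector with law $N(0,t'I)$ is $\sqrt{t'\chi}\,x$, where $x$ is uniform on the unit sphere and $\chi\sim\chi^2_{j-r-1}$ is independent of $x$. The action of $N$ on $V^\perp$ is known. Hence $\operatorname{tr}J^{r+1,t'}=\mathbb E_{x,\chi}\,\phi_x(t'\chi)$, and
$$\int_{1/j}^t\operatorname{tr}J^{r+1,t'}\frac{dt'}{t'}\le\frac{2\iota}{j-r-1}+m+m\,\mathbb E\Big(\ln\frac j\chi\Big)_+\le\frac{2\iota}{j-r-1}+3m .$$
The last step uses $\mathbb E[j/\chi]=j/(j-r-3)\le2$. Now take the expectation given $\mathcal G^r$ and apply (6). ∎

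### 4.3 Nested sketches

It remains to bound what can be achieved by linear sketches that shrink adaptively. The regularization by $\mu I$ in the next statement will absorb the errors of Lemma 4.1.

**Lemma 4.3.** *Let $G$ be an $m\times d$ Gaussian matrix with $d\le n$ and $m=O(n)$. Let $(\mathcal H_i)$ be a filtration such that $G_{(i)}$ is $\mathcal H_i$-measurable and independent of $\mathcal H_{i-1}$. Let $V_1\supseteq\dots\supseteq V_d$ be subspaces of $\mathbb R^m$, where $V_i$ is $\mathcal H_{i-1}$-measurable and $\dim V_i\le k_i$ for deterministic $k_i\ge i$. Fix $\tau>0$ and $\rho_1>1$ with*
$$\ln\rho_1<\liminf_{n\to\infty}\sum_{i=1}^d\frac1{k_i-i+2\tau n},\tag{8}$$
*and put $\mu=\tau n/\rho_1$. Then w.h.p.*
$$1+\operatorname{tr}(G^T\Pi_{V_d}G+\mu I)^{-1}\ge\rho_1 .$$

*Proof.* For $\Gamma\succeq0$, the function $F_\Gamma(x)=x+x\operatorname{tr}(\Gamma+xI)^{-1}$ is continuous and increasing on $x>0$. Define
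$$x(\Gamma)=\inf\{x>0:F_\Gamma(x)\ge\tau n\}.$$
This quantity is nondecreasing in $\Gamma$, and equals $\tau n$ for the empty matrix. Put $\Gamma_i=G_{(1:i)}^T\Pi_{V_i}G_{(1:i)}$ and $h_i=k_i-i+2\tau n$. It suffices to show that $x(\Gamma_d)<\mu$ w.h.p.

Fix $i$. Put $B=\Pi_{V_i}G_{(1:i-1)}$, $g=\Pi_{V_i}G_{(i)}$, $\Gamma=B^TB$ and $x_0=x(\Gamma)$. The subspaces are nested, so $\Gamma\preceq\Gamma_{i-1}$ and $x_0\le x(\Gamma_{i-1})$. Block inversion gives $F_{\Gamma_i}(x)=F_\Gamma(x)+x\,u(x)/v(x)$, where
$$u(x)=1+\|(\Gamma+xI)^{-1}B^Tg\|^2,\qquad v(x)=x+g^T\big(I-B(\Gamma+xI)^{-1}B^T\big)g .$$
The function $u$ is nonincreasing and $v$ is increasing.

Suppose that $x_0>0$, and let $\nu$ run over the eigenvalues of $\Gamma$. Given $\mathcal H_{i-1}$, the means of $u(x_0)$ and $v(x_0)$ are
$$\bar u=1+\sum_\nu\frac\nu{(\nu+x_0)^2},\qquad\bar v=\dim V_i-(i-1)+F_\Gamma(x_0)\le k_i-i+1+\tau n .$$
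By (F2), $v(x_0)\le h_i$ except with probability exponentially small in $n$. Also by (F2), the variable $q_i=u(x_0)/(\bar uh_i)$ has conditional mean $1/h_i$ and conditional second moment at most $3/h_i^2$.

Let $\alpha\ge1$ solve $\alpha(\alpha-1)=q_i$, and put $x_1=x_0/\alpha$. If $v(x_0)\le h_i$, then
$$F_\Gamma(x_0)-F_\Gamma(x_1)=(x_0-x_1)\Big(1+\sum_\nu\frac\nu{(\nu+x_0)(\nu+x_1)}\Big)\le(x_0-x_1)\,\alpha\,\bar u=x_1\frac{u(x_0)}{h_i}\le x_1\frac{u(x_1)}{v(x_1)}.$$
So $F_{\Gamma_i}(x_1)\ge\tau n$. Moreover $\ln\alpha\ge1-1/\alpha=q_i/(\alpha+q_i)\ge q_i/(1+2q_i)$. Therefore
$$x(\Gamma_i)\le x(\Gamma_{i-1})\exp(-q_i+2q_i^2).\tag{9}$$
If $x_0=0$, then $x(\Gamma_i)=0$, and (9) holds with $q_i=1/h_i$.

Thus (9) holds for all $i$ w.h.p. Since $h_i\ge2\tau n$, we have $\mathbb E\sum_iq_i^2=O(1/n)$, and the martingale $\sum_i(q_i-1/h_i)$ has variance $O(1/n)$. By (8), $x(\Gamma_d)<\tau n/\rho_1$ w.h.p. ∎

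## 5 Lower bound analysis

### 5.1 An estimation problem

Both stream models reduce to one problem. The matrix $G$ below holds the leading digits of the input, and $N$ holds the trailing digits.

**Assumptions 5.1.** Fix $\gamma>1$ and integers $a\ge9$ and $p\ge2$. Let $d=n-1$ and $m=an$. For parameters $\eta\in(0,1)$ and $\lambda\ge1$, put
$$A=G+\eta N,\qquad y=Aw+z .$$
Here $G,N\in\mathbb R^{m\times d}$ and $z\in\mathbb R^m$ are Gaussian, and $w\sim N(0,\frac\lambda dI_d)$. These variables and the seed $\omega$ are independent. There are checkpoints
$$0=j_0<j_1\le\dots\le j_p=d,\qquad0\le c_1\le\dots\le c_p=d,\qquad j_1\ge n/(2p),$$
and states $M_1,\dots,M_p\in\{0,1\}^b$ with $b\le\gamma n^2\log_2\kappa$. The state $M_l$ is a function, not depending on $\lambda$, of
$$\omega,\qquad M_{l-1},\qquad N_{(j_{l-1}+1:j_l)},\qquad G_{(1:c_l)},$$
where $M_0$ is constant. The estimate $\widehat w$ is a function of $(\omega,M_p,G,y,\lambda)$.

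Given $\gamma'>\gamma$, define $k_i=\gamma'n^2/j_l$, where $l$ is the largest index with $c_l<i$. If there is no such index, put $k_i=m$.

**Theorem 5.2.** *Under Assumptions 5.1, fix $\gamma'>\gamma$, $\tau>0$ and $1<\rho_0<\rho_1$ such that (8) holds. For every $\delta'>0$ there is $\eta\in(0,1)$ with the following property. For all sufficiently large $n$ and $\kappa$, and every choice of the functions in Assumptions 5.1, some $\lambda\in[1,(\kappa/72)^2]$ gives*
$$\mathbb P\big(1+\|w-\widehat w\|^2\le\rho_0\big)\le\delta' .$$

*Proof.* We choose $\eta$ and a large integer $L$ at the end. The constants in $O(\cdot)$ do not depend on them. The terms $o(\cdot)$ refer to $n,\kappa\to\infty$ with $\eta$ and $L$ fixed. All estimates are uniform over the functions in Assumptions 5.1.

*Step 1: choice of the scale.* Draw independent Gaussian vectors $v_1,v_2,\ldots\in\mathbb R^d$. At checkpoint $l$, apply the definitions of Section 4 to the matrix $N_{(1:j_l)}$, the state $M_l$, and the field $\mathcal F$ generated by $\omega$ and $G_{(1:c_l)}$. Use the first $j_l$ coordinates of the $v_i$ and of $\eta w$, and the common noise $z$. Thus $t=\eta^2\lambda/d$. Denote the resulting function $g$ by $g_l$.

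Put $\lambda_r=2^{-r}(\kappa/72)^2$, $t_r=\eta^2\lambda_r/d$ and $u_r=\sum_lg_l(r+1,t_r)\in[0,pm]$. By (6), both $g_l(r,t_r)$ and $g_l(r,2t_r)$ are at least $g_l(r-1,t_{r-2})$. So the nonnegative quantities $\Delta$ of Lemma 4.1 at $(r,t_r)$ sum over $l$ to at most $u_r-u_{r-2}$. By telescoping, this difference is at most $2pm/L$ for some $r\in\{2,\dots,L+1\}$. Fix this $r$ and take $\lambda=\lambda_r$.

Let $\mathcal G_l$, $s_l$, $J_l$ and $\Pi_l$ be the objects at checkpoint $l$ with indices $(r+1,t_r)$. With $\varepsilon=100a\sqrt{2p/L}$, which we may assume is less than $1$, Lemma 4.1 gives
$$\mathbb E\|s_l-\Pi_lz\|^2=\mathbb E\|J_l-\Pi_l\|_*\le\varepsilon n .\tag{10}$$

*Step 2: ranks.* Since $\ln(t_rj_l)=(2+o(1))\ln\kappa$, Lemma 4.2 gives $\operatorname{tr}J_l\le\gamma n^2/j_l+o(n)$ w.h.p. Also $\operatorname{rank}\Pi_l\le\operatorname{tr}J_l+\|J_l-\Pi_l\|_*$. By (10) and Markov's inequality,
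$$\mathbb P\big(\operatorname{rank}\Pi_l\le\gamma'n^2/j_l\text{ for all }l\big)\ge1-O(\varepsilon)-o(1).\tag{11}$$

*Step 3: approximate nesting.* Enlarge $\mathcal G_l$ to $\mathcal G_l'$ by adding the columns of $N$ after $j_l$, the columns of $G$ after $c_l$, and the remaining coordinates of $v_1,\dots,v_{r+1}$. These additions are independent of $(N_{(1:j_l)},\mathcal G_l,w,z)$. Hence
$$s_l=\mathbb E[z\mid y,w,\mathcal G_l'],\qquad J_l=\mathbb E[s_ls_l^T\mid\mathcal G_l'].$$
All later states can be computed from $\mathcal G_l'$, as can the vectors $Nv_1,\dots,Nv_{r+1}$. So $\mathcal G_p\subseteq\mathcal G_l'$ and $s_p=\mathbb E[s_l\mid y,w,\mathcal G_p]$. Jensen's inequality gives
$$\mathbb E\operatorname{tr}(\Pi_pJ_p)=\mathbb E\|\Pi_ps_p\|^2\le\mathbb E\|\Pi_ps_l\|^2=\mathbb E\operatorname{tr}(\Pi_pJ_l).$$
Using (10) twice, we obtain
$$\mathbb E\|(I-\Pi_l)\Pi_p\|_F^2=\mathbb E\operatorname{tr}\big(\Pi_p(I-\Pi_l)\big)\le\mathbb E\operatorname{tr}\big(\Pi_p(I-J_p)\big)+\varepsilon n\le2\varepsilon n .$$
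Put $\Psi=\Pi_1\cdots\Pi_p$. Since $\Pi_p-\Psi=\sum_{l<p}\Pi_1\cdots\Pi_{l-1}(I-\Pi_l)\Pi_p$, it follows that
$$\mathbb E\|\Pi_p-\Psi\|_F^2\le2p^2\varepsilon n .\tag{12}$$

*Step 4: reduction to nested sketches.* Let $V_i=\operatorname{range}(\Pi_1\cdots\Pi_l)$, where $l$ is the largest index with $c_l<i$, and let $V_i=\mathbb R^m$ if there is none. These subspaces are nested. Let $\mathcal H_i$ be generated by $\omega$, $N$, the vectors $v_1,v_2,\dots$, and $G_{(1:i)}$. Then $V_i$ is $\mathcal H_{i-1}$-measurable.

From the first $i$ with $\dim V_i>k_i$ onward, replace $V_i$ by $\{0\}$. Lemma 4.3 then applies, with $\mu=\tau n/\rho_1$. On the event in (11) no replacement occurs, and $\Psi\Psi^T\preceq\Pi_{V_d}$. Define
$$D=(G^T\Pi_pG+\mu I)^{-1},\qquad D'=(G^T\Psi\Psi^TG+\mu I)^{-1}.$$
We have shown that $\operatorname{tr}D'\ge\rho_1-1$, except with probability $O(\varepsilon)+o(1)$. By the resolvent identity,
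$$|\operatorname{tr}D-\operatorname{tr}D'|\le\mu^{-2}\|G\|^2\,\|\Pi_p-\Psi\Psi^T\|_*\le2\mu^{-2}\|G\|^2\sqrt m\,\|\Pi_p-\Psi\|_F .$$
The right side has mean $O(\sqrt\varepsilon)$ by (F1) and (12). Therefore
$$\mathbb E(\rho_1-1-\operatorname{tr}D)_+=O(\sqrt\varepsilon)+o(1).\tag{13}$$

*Step 5: the estimation error.* Put $\xi=w-\widehat w$ and $\beta=(\rho_1-\rho_0)/2$. Let $\varphi$ equal $1$ on $[0,\rho_0-1]$, vanish beyond $\rho_0-1+\beta$, and be linear in between. We abbreviate $\varphi(\|\xi\|^2)$ to $\varphi$.

The matrix $D$ is $\mathcal G_p$-measurable and $\|D\|\le1/\mu$. So for fixed $(y,\mathcal G_p)$, the vector field $w\mapsto\varphi D\xi$ is Lipschitz and compactly supported. Its norm is $O(1/n)$, and its divergence is $\varphi\operatorname{tr}D+O(1/n)$.

Given $(N,\mathcal G_p)$, the logarithm of the joint density of $(w,y)$ has gradient $A^Tz-\frac d\lambda w$ in $w$. Integration by parts gives
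$$\mathbb E[\varphi\operatorname{tr}D]=-\mathbb E\Big\langle\varphi D\xi,\ G^Tz+\eta N^Tz-\frac d\lambda w\Big\rangle+O(1/n).$$
Since $\mathbb E\|N^Tz\|\le\sqrt{md}$ and $\mathbb E\|w\|\le\sqrt\lambda$, the last two terms in the inner product contribute $O(\eta)+o(1)$.

In the first term, $\varphi D\xi$ and $G$ are determined by $(y,w,\mathcal G_p)$, so $z$ may be replaced by $s_p$. By (10) and (F1), $s_p$ may then be replaced by $\Pi_pz$ at a cost of $O(\sqrt\varepsilon)$. Hence
$$\mathbb E[\varphi\operatorname{tr}D]\le\tfrac12\mathbb E[\varphi\|\xi\|^2]+\tfrac12\mathbb E[\varphi\|DG^T\Pi_pz\|^2]+O(\eta+\sqrt\varepsilon)+o(1).$$

The noise $z$ is independent of $\mathcal G_p$, and $DG^T\Pi_pGD\preceq D$. By (F2), $\|DG^T\Pi_pz\|^2$ has conditional mean at most $\operatorname{tr}D$ and conditional variance at most $2d/\mu^2=O(1/n)$. Thus
$$\mathbb E\big[\varphi\,(\operatorname{tr}D-\|\xi\|^2)\big]\le O(\eta+\sqrt\varepsilon)+o(1).$$
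Wherever $\varphi\ne0$, we have $\operatorname{tr}D-\|\xi\|^2\ge\beta-(\rho_1-1-\operatorname{tr}D)_+$. With (13), this gives
$$\beta\,\mathbb P(1+\|\xi\|^2\le\rho_0)\le\beta\,\mathbb E\varphi\le O(\eta+\sqrt\varepsilon)+o(1).$$
Choosing $\eta$ small and $L$ large completes the proof. ∎

### 5.2 Application to streams

*Proof of the lower bounds in Theorem 2.3.* By (1), it is enough to treat the least-squares version. Fix $\gamma>1$ below the claimed limit, and consider an algorithm with at most $\gamma n^2\log_2\kappa$ bits. Then $\rho<\rho_*$, where $\rho_*=\gamma/(\gamma-1)$ for additive streams and $\rho_*=\sqrt{\gamma/(\gamma-1)}$ for column streams. Choose $\rho<\rho_0<\rho_1<\rho_*$, and an integer $a\ge9$ with $(1-a^{-1/2})^2\rho_0>\rho$. Padding with zero rows lets us take $m=an$.

Use the random input
$$X=\frac1{12\sqrt m}\,\big[A,\ y/\sqrt\lambda\big]=\frac1{12\sqrt m}\,[A,\ z]\begin{pmatrix}I&w/\sqrt\lambda\\0&1/\sqrt\lambda\end{pmatrix}.$$
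W.h.p. the singular values of $[A,z]$ lie in $[\sqrt m/2,\,2\sqrt m]$, and $\|w\|\le2\sqrt\lambda$. The triangular factor then has norm at most $3$, and its inverse has norm at most $3\sqrt\lambda$. So for $1\le\lambda\le(\kappa/72)^2$, the singular values of $X$ lie in $[1/\kappa,1/2]$ w.h.p.

Let $\widehat w$ be $\sqrt\lambda$ times the vector returned by the algorithm. By (F1), the ratio (1) is w.h.p. at least
$$\frac{\|A(w-\widehat w)+z\|^2}{\|z\|^2}\ge\big(1-a^{-1/2}-o(1)\big)^2\,\big(1+\|w-\widehat w\|^2\big).$$
Outside an event of probability $o(1)$, success therefore implies $1+\|w-\widehat w\|^2\le\rho_0$.

*Column streams.* Take $j_l=c_l=\lfloor ld/p\rfloor$, and let $M_l$ be the state after column $j_l$. Assumptions 5.1 hold. With $x_l=l/p$, the lower limit in (8) is at least
$$\frac1p\sum_{l=1}^{p-1}\frac1{\gamma'/x_l-x_l+2\tau}.$$
By (5), this exceeds $\ln\rho_1$ when $p$ is large and $\gamma'-\gamma$ and $\tau$ are small.

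*Additive streams.* Let the first update be $[\eta N,0]/(12\sqrt m)$ and the second be $[G,\,y/\sqrt\lambda]/(12\sqrt m)$. Any further updates are zero. All updates have norm at most $1$ w.h.p. Take $p=2$, $(j_1,c_1)=(d,0)$ and $(j_2,c_2)=(d,d)$, and let $M_1=M_2$ be the state after the first update. Assumptions 5.1 hold, with $k_i=\gamma'n^2/d$. The sum in (8) tends to
$$\int_0^1\frac{dx}{\gamma'-x+2\tau},$$
which exceeds $\ln\rho_1$ when $\gamma'-\gamma$ and $\tau$ are small.

In both cases, Theorem 5.2 bounds the success probability on the random input by $\delta'+o(1)$, where $\delta'>0$ is arbitrary. The random stream is admissible w.h.p. Hence some fixed admissible stream has success probability at most $\delta'+o(1)$. Taking $\delta'<1-\delta$ finishes the proof. ∎

**Remark 5.3.** The lower bounds do not rely on inputs of infinite precision. Use the construction with $\kappa/2$ in place of $\kappa$, and round the stream entries to multiples of $1/(\kappa n^2)$. Every norm $\|Xx\|$ changes by a uniform factor $1+o(1)$, and so does (1). Inputs with $\log_2\kappa+O(\log n)$ bits per entry are therefore equally hard.

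## 6 Conclusion

This article identified the leading term of the memory needed for single-pass orthogonalization to a fixed angle, and for single-pass least squares, as $n,\kappa,m/n\to\infty$. Under additive updates, the Gaussian sketch of RCholeskyQR is optimal among all algorithms. In the column-oriented setting of [1], the memory can be divided by exactly $1+\sin^2\theta$, and a shrinking sketch achieves this saving.

The results are asymptotic, and they do not charge for the seed or for temporary workspace. The $O(n^2)$ overhead of Algorithm 1 has not been optimized, and we do not claim a gain at practical word lengths. When the target is $\operatorname{cond}(Q)$ rather than the angles, Corollary 2.4 leaves a gap of at most a factor $4$ for additive streams and $8$ for column streams. We have not determined the exact constants for that criterion.

## References

[1] O. Balabanov. Randomized Cholesky QR factorizations. arXiv:2210.09953, 2022.

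[2] B. Bartan and M. Pilanci. Distributed sketching methods for privacy preserving regression. Preprint, 2020.

[3] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *Proc. STOC*, 2009.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[8] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[10] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180, 2014.

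[11] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[12] Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *Proc. STOC*, 2014.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.* 19, 2008.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.

[16] S. Sridhar, M. Pilanci and A. Özgür. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.

[17] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

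[19] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory* 57, 2011.
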